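# Weak Convergence without the Shrinking Projection: an Exact Criterion for Proximal and Projection Methods, and Its Failure in $L^p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Rao and Huang obtained strong convergence for a generalized equilibrium and fixed point problem by adding a shrinking projection to a proximal iteration. Without that projection, the known weak convergence theorems need an extra hypothesis, such as weak sequential continuity of the duality mapping. We find the exact condition. Let $h$ be a convex function on a reflexive Banach space whose derivative is a bijection, uniformly continuous on bounded sets together with its inverse. The unprojected iteration (for a relatively nonexpansive mapping), the proximal point algorithm and alternating Bregman projections converge weakly for all solvable problems, under the usual conditions on the parameters, if and only if the conjugate $h^*$ has an asymptotic property (L). For the normalized duality mapping this holds in $\ell_p$, $1<p<\infty$. On $L^p[0,1]$, $1<p<\infty$, $p\ne2$, it fails for every such $h$. In that case some convex function with minimizers and with a Lipschitz gradient has a proximal sequence which does not converge weakly, even in the sense of Cesàro.

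**Keywords** generalized equilibrium problem; proximal point algorithm; generalized projection; weak convergence; property (L).

**MR(2020) Subject Classification** 47J25; 47H05; 47H09; 46B20

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $f:C\times C\to\mathbb R$ and $A:C\to E^*$, write $EP$ for the set of all $z\in C$ such that

$$f(z,y)+\langle y-z,Az\rangle\geqslant0,\quad\forall y\in C.\tag{1.1}$$

To find a point of $EP$ in the fixed point set $F(S)$ of a mapping $S:C\to C$, Rao–Huang [1], following Takahashi–Zembayashi [2], compute

$$\begin{cases}y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n),\\ u_n\in C,\quad f(u_n,y)+\langle y-u_n,Au_n\rangle+\dfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\geqslant0,\ \ \forall y\in C.\end{cases}\tag{1.2}$$

They obtain $x_{n+1}$ by projecting $x_0$ onto a set which gains one constraint at each step, and they prove strong convergence. It is natural to ask what survives if this increasingly expensive projection is omitted and one takes $x_{n+1}=u_n$.

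Takahashi–Zembayashi [3] proved weak convergence of such an iteration when $S$ is relatively nonexpansive and $J$ is weakly sequentially continuous. This continuity hypothesis, or its analogue for Bregman distances, also appears in the weak convergence theorems for alternating projections [4], the proximal point algorithm [5, 6] and the projected gradient method [7]; see [8] for a general framework. It excludes $L^p[0,1]$ for $p\ne2$, and for the normalized duality mapping it excludes $\ell_p$ as well.

To our knowledge, it has remained open whether the proximal point algorithm or alternating generalized projections can actually fail to converge weakly in these spaces. The counterexamples of Baillon [9], Güler [10] and Hundal [11], and the recent ones of Bauschke–Tung [12, 13] for Cesàro means, concern norm convergence in Hilbert spaces.

In this paper we settle the question, for $J$ and for the derivative of every kernel $h$ in the class defined in Section 2.

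- Weak convergence holds for all solvable problems exactly when $h^*$ has property (L) (Theorem 3.2). For $J$, this means that $\|\xi+u_n\|-\|\xi+v_n\|\to0$ whenever $\xi\in E^*$ and $\{u_n\}$, $\{v_n\}$ are weakly null sequences in $E^*$ with $\|u_n\|-\|v_n\|\to0$.
- If (L) fails, weak convergence fails already for unconstrained smooth convex minimization, and for projections onto a half-space and a cone (Theorem 3.1).
- On $L^p[0,1]$, $1<p<\infty$, $p\neq2$, no kernel satisfies the condition (Theorem 3.3). In particular, no equivalent uniformly convex and uniformly smooth norm restores weak convergence.

The idea of turning an orbit slowly through a succession of planes comes from [9–11], and the use of a cone together with a hyperplane or half-space is Hundal's. Those constructions rest on explicit Euclidean computations. We replace them by a perturbation argument and a maximum principle, which work for every kernel.

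## 2. Preliminaries

From now on $E$ is a reflexive real Banach space, and $\rightharpoonup$ denotes weak convergence. A *kernel* is a convex Fréchet differentiable function $h:E\to\mathbb R$ such that $h':E\to E^*$ is bijective and both $h'$ and $(h')^{-1}$ are uniformly continuous on bounded sets. Both maps are then bounded on bounded sets, and the conjugate $h^*$ is a kernel on $E^*$ with derivative $(h')^{-1}$. The Bregman distance is

$$D(z,x)=h(z)-h(x)-\langle z-x,h'x\rangle=h(z)+h^*(h'x)-\langle z,h'x\rangle.\tag{2.1}$$

It is uniformly continuous on bounded sets, and

$$D(z,y)=D(z,x)+D(x,y)+\langle z-x,h'x-h'y\rangle.\tag{2.2}$$

We write $D^*$ for the Bregman distance of $h^*$. If $E$ is uniformly convex and uniformly smooth, then $\|\cdot\|^t/t$ is a kernel for each $t>1$. For $t=2$ we have $h'=J$, and $2D$ is the function $\phi$ of [1].

**Lemma 2.1** *For $M,\varepsilon>0$ there is $\kappa>0$ such that $D(z,x)\geqslant\kappa\|z-x\|$ whenever $\|x\|\leqslant M$ and $\|z-x\|\geqslant\varepsilon$. Moreover, every set $\{x:D(z,x)\leqslant c\}$ is bounded.*

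**Proof** By the uniform continuity of $(h')^{-1}$, there is $t>0$ such that
$$h^*(h'x+v)\leqslant h^*(h'x)+\langle x,v\rangle+\varepsilon t/2\quad\text{for }\|x\|\leqslant M,\ \|v\|\leqslant t.$$
Since $h(z)\geqslant\langle z,h'x+v\rangle-h^*(h'x+v)$, we get $D(z,x)\geqslant\langle z-x,v\rangle-\varepsilon t/2$. The supremum over $v$ gives the first assertion with $\kappa=t/2$. The second follows by applying the first to $h^*$, because $D(z,x)=D^*(h'x,h'z)$. □

Let $K$ be closed and convex, let $r\geqslant0$, and let $G$ be convex, lower semicontinuous, proper and bounded below on $K$ (and finite if $r=0$). Then $rG+D(\cdot,x)$ has a unique minimizer $x^+$ on $K$. Its optimality condition and (2.2) give the standard inequality

$$D(z,x^+)+D(x^+,x)+rG(x^+)\leqslant D(z,x)+rG(z),\quad\forall z\in K.\tag{2.3}$$

For $G=0$, the point $x^+$ is the generalized (Bregman) projection $\Pi_Kx$.

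A mapping $S:C\to C$ is *relatively nonexpansive* if $F(S)\ne\emptyset$, if $D(z,Sx)\leqslant D(z,x)$ for $z\in F(S)$ and $x\in C$, and if $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$ imply $x\in F(S)$. A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\geqslant\alpha\|Ax-Ay\|^2$ for all $x,y$. We use the usual conditions on $f$, for all $x,y,z\in C$:

$(A_1)$ $f(x,x)=0$;

$(A_2)$ $f(x,y)+f(y,x)\leqslant0$;

$(A_3)$ $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\leqslant f(x,y)$;

$(A_4)$ $f(x,\cdot)$ is convex and lower semicontinuous.

We say that $h^*$ has *property (L)* if, for all weakly null sequences $\{u_n\}$ and $\{v_n\}$ in $E^*$,

$$h^*(u_n)-h^*(v_n)\to0\quad\Longrightarrow\quad h^*(\xi+u_n)-h^*(\xi+v_n)\to0,\ \ \forall\xi\in E^*.$$

For a power of a norm, this is the property of that norm which Kalton [14] calls (L).

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Adapting a notion of Krivine–Maurey [15], we define the *type* of a weakly null sequence $u=\{u_n\}\subset E^*$ by
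$$T_u(\xi)=\lim_{\mathcal U}h^*(\xi+u_n).$$
By passing to subsequences, one sees that (L) holds if and only if $T_u(0)=T_v(0)$ always implies $T_u=T_v$. We call $u$ *trivial* if $\lim_{\mathcal U}\|u_n\|=0$; in that case $T_u=h^*$.

**Lemma 2.2** *Let $u$ be a weakly null sequence in $E^*$.*

*(1) The function $(\xi,\tau)\mapsto T_{\tau u}(\xi)$ is convex and continuously differentiable. The type $T_u$ is strictly convex, and $T_u'(\xi)$ is the weak limit of $(h')^{-1}(\xi+u_n)$ along $\mathcal U$.*

*(2) If $u$ is nontrivial, then $\tau\mapsto T_{\tau u}(\xi)$ has positive derivative on $(0,\infty)$ and maps $[0,\infty)$ onto $[h^*(\xi),\infty)$.*

*(3) If $u$ is nontrivial and (L) holds, then every type equals $T_{\tau u}$ for exactly one $\tau\geqslant0$.*

**Proof** The modulus of continuity of $(h^*)'$, the resulting bound on the first order Taylor remainder of $h^*$, and the lower bound for $D^*$ in Lemma 2.1 are all uniform on bounded sets. They pass to the limit along $\mathcal U$, which proves (1).

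Since $u$ is weakly null,
$$T_{\tau u}(\xi)-h^*(\xi)=\lim_{\mathcal U}D^*(\xi+\tau u_n,\xi).$$
This convex function of $\tau$ vanishes at $0$. For nontrivial $u$ it is positive when $\tau>0$, by Lemma 2.1. This proves (2). For (3), use (2) to match the values at $0$. □

**Lemma 2.3** *(1) Suppose that $h^*$ has property (L). If $\{x_n\}$ is bounded and $\lim_nD(z,x_n)$ exists for each weak cluster point $z$ of $\{x_n\}$, then $\{x_n\}$ converges weakly.*

*(2) Suppose that $h^*$ fails (L). Then there are sequences $p^1_m\rightharpoonup b_1$ and $p^2_m\rightharpoonup b_2$ in $E$, with $b_1\ne b_2$, such that*
$$\Phi(z):=\lim_mD(z,p_m^1)=\lim_mD(z,p_m^2)$$
*exists for all $z\in E$, and $\inf\Phi>0$.*

**Proof** (1) Let $b_1,b_2$ be weak cluster points. Choose subsequences $x_n^i\rightharpoonup b_i$ such that $h'x_n^i=\xi_i+u_n^i$ with $u^i$ weakly null. Put $T_i=T_{u^i}$, so that $T_i'(\xi_i)=b_i$. By Lemma 2.2, after renumbering, either $T_1=T_2$ or $T_1<T_2$ everywhere.

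The existence of $\lim_nD(b_1,x_n)$ and (2.1) give
$$T_1(\xi_1)-\langle b_1,\xi_1\rangle=T_2(\xi_2)-\langle b_1,\xi_2\rangle\geqslant T_1(\xi_2)-\langle b_1,\xi_2\rangle.$$
But $\xi_1$ is the unique minimizer of $T_1-\langle b_1,\cdot\rangle$. Hence $\xi_1=\xi_2$ and $T_1(\xi_2)=T_2(\xi_2)$. It follows that $T_1=T_2$ and $b_1=b_2$.

(2) Take $u,v$ with $T_u(0)=T_v(0)$ and $T_u\ne T_v$. If one of them were trivial, then both would be, by Lemma 2.2(2), and their types would coincide. So both are nontrivial. For each $\xi$ there is therefore a unique $\tau(\xi)>0$ with
$$T_{\tau(\xi)u}(\xi)=T_v(\xi).$$
By the implicit function theorem, $\tau$ is continuously differentiable. Since $\tau(0)=1$ and $\tau\not\equiv1$, there is $\xi$ with $\tau'(\xi)\ne0$. Put $\tau_0=\tau(\xi)$. Differentiating the identity and using Lemma 2.2(2), we get $T'_{\tau_0u}(\xi)\ne T_v'(\xi)$.

Now set
$$p_m^1=(h')^{-1}(\xi+\tau_0u_m),\qquad p_m^2=(h')^{-1}(\xi+v_m).$$
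Along a subsequence, these sequences have distinct weak limits and $h^*(h'p^i_m)\to T_v(\xi)$ for $i=1,2$. By (2.1),
$$\Phi(z)=h(z)-\langle z,\xi\rangle+T_v(\xi)\geqslant T_v(\xi)-h^*(\xi)>0.\qquad\square$$

The main task is to make an actual proximal or projection sequence follow the two sequences of Lemma 2.3(2). The remaining lemmas serve this purpose.

Fix $x_0\in E$, unit vectors $d,e\in E$, and a unit vector $s\in E^*$ with $\langle d,s\rangle=0$ and $\langle e,s\rangle=1$. Fix also numbers $r_n>0$ with $\sum r_n=\infty$. Let $H=\{x:\langle x,s\rangle\leqslant0\}$.

The function $t\mapsto h^*(h'x-ts)$ is strictly convex and coercive. Hence its derivative $-\langle(h')^{-1}(h'x-ts),s\rangle$ has exactly one zero, which depends continuously on $x$. Let $\rho(x)$ be the positive part of that zero. Then $\rho$ is continuous, it is positive exactly outside $H$, and

$$h'\Pi_Hx=h'x-\rho(x)s.\tag{2.4}$$

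A *list* $\Lambda$ is a finite (possibly empty) or infinite sequence of pairs $(\delta_j,\nu_j)\in(0,\infty)\times E^*$ with $\|\nu_j\|=1$, $\langle d,\nu_j\rangle=0$, and *weight* $\sum\delta_j<1/2$. Its *orbit* starts at $x_0$ and is defined by

$$x_{n+1}=\arg\min_{z\in K}\{\rho_nG(z)+D(z,x_n)\},\tag{2.5}$$

where one of the following three cases is fixed throughout, and $t_+=\max\{t,0\}$.

(I) $K=E$, $\ G(x)=\frac12\sum\delta_j\langle x,\nu_j\rangle_+^2$, $\ \rho_n=r_n$.

(II) $K=\{x:\langle x,s\rangle\geqslant\sum\delta_j\langle x,\nu_j\rangle_+\}$, $\ G(x)=\langle x,s\rangle$, $\ \rho_n=r_n$.

(III) $K$ and $G$ are as in (II), and $\rho_n=\rho(x_n)$. By (2.4), this means $x_{n+1}=\Pi_K\Pi_Hx_n$.

In each case $G\geqslant0$ on $K$. The solution set $Z(\Lambda)=\{z\in K:G(z)=0\}$ is the cone
$$\{z:\langle z,\nu_j\rangle\leqslant0\ \text{for all }j\},$$
intersected with $\ker s$ in cases (II) and (III). It contains the line $\mathbb Rd$. Put $R(x)=D(0,x)$, so that

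$$D(z,x)=R(x)-\langle z,h'x\rangle+h(z)-h(0).\tag{2.6}$$

**Lemma 2.4** *Along the orbit of any list $\Lambda$, the numbers $R(x_n)$ are nonincreasing. For $z\in Z(\Lambda)$, the numbers $D(z,x_n)$ are nonincreasing and $\langle z,h'x_n\rangle$ are nondecreasing; in particular, $\langle d,h'x_n\rangle$ is constant. If $\Lambda$ is finite, the orbit converges in norm to a point $x_\infty(\Lambda)\in Z(\Lambda)$.*

**Proof** By (2.3), $D(z,x_n)$ is nonincreasing for $z\in Z(\Lambda)$, which includes $z=0$, and $\sum\rho_nG(x_{n+1})<\infty$. Replacing $z$ by $tz$ and letting $t\to\infty$, we see from (2.6) that $\langle z,h'x_n\rangle$ is nondecreasing.

If $\Lambda$ is finite, $Z(\Lambda)$ contains a closed subspace $Y$ of finite codimension. The bounded sequence $h'x_n-h'x_0$ then lies in the finite-dimensional space $Y^\perp$. So $\{x_n\}$ is relatively compact.

Suppose that no cluster point lies in $Z(\Lambda)$. Then $G(x_n)$ is eventually bounded away from zero, and in case (III) so is $\rho(x_n)$. This contradicts $\sum\rho_nG(x_{n+1})<\infty$. Hence some cluster point $p$ lies in $Z(\Lambda)$. Then $D(p,x_n)$ decreases to $0$, and $x_n\to p$ by Lemma 2.1. □

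By Lemmas 2.1 and 2.4, all orbits lie in one ball $\{\|x\|\leqslant M\}$, where $M>0$. An *extension* $\Lambda_1$ of a finite list $\Lambda$ is a list obtained by appending pairs. Let $\delta$ be the added weight, and let $K_1,G_1$ correspond to $\Lambda_1$. Then $K_1\subset K$ and $G_1\geqslant G$. Moreover, with $c_0=M^2+2M$, for each $z\in K$ with $\|z\|\leqslant M$ there is $\tilde z$ such that

$$\tilde z\in K_1,\qquad\|\tilde z-z\|\leqslant c_0\delta,\qquad G_1(\tilde z)\leqslant G(z)+c_0\delta.\tag{2.7}$$

In case (I), take $\tilde z=z$. In the other cases take $\tilde z=z+2M\delta e$; the sum defining $K_1$, evaluated at $\tilde z$, is then at most $\langle z,s\rangle+M\delta+\frac12\cdot2M\delta=\langle\tilde z,s\rangle$.

**Lemma 2.5** *Let $\Lambda$ be finite. For each $n$, the $n$-th point of the orbit of a finite or infinite extension tends to the $n$-th point of the orbit of $\Lambda$, uniformly as the added weight tends to $0$. Consequently, given $\eta>0$, the orbit of every extension with sufficiently small added weight passes within $\eta$ of $x_\infty(\Lambda)$.*

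**Proof** Denote the orbit and the steps of the extension by $\hat x_n$ and $\hat\rho_n$. Assume inductively that $\hat x_n\to x_n$, so that $\hat\rho_n\to\rho_n$. Let $\tilde z$ be given by (2.7) for $z=x_{n+1}$. Then
$$\begin{aligned}\rho_nG(\hat x_{n+1})+D(\hat x_{n+1},x_n)&\leqslant\hat\rho_nG_1(\hat x_{n+1})+D(\hat x_{n+1},\hat x_n)+o(1)\\&\leqslant\hat\rho_nG_1(\tilde z)+D(\tilde z,\hat x_n)+o(1)\\&\leqslant\rho_nG(x_{n+1})+D(x_{n+1},x_n)+o(1).\end{aligned}$$
Since $\hat x_{n+1}\in K$, inequality (2.3) gives $D(\hat x_{n+1},x_{n+1})\to0$. Lemma 2.1 completes the induction. □

**Lemma 2.6** *Let $\Lambda$ be finite, let $W$ be a convex cone with $\mathbb Rd\subset W\subset Z(\Lambda)$, and let $\varepsilon>0$. There are finite extensions $\Lambda_1$, of arbitrarily small added weight, such that $W\subset Z(\Lambda_1)$ and $\operatorname{dist}(x_\infty(\Lambda_1),W)<\varepsilon$.*

**Proof** Choose $\kappa>0$ such that $D(z,x)\geqslant\kappa$ whenever $\|x\|\leqslant M$ and $\|z-x\|\geqslant\varepsilon/5$. Put
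$$\theta=\min\{\varepsilon^2/8,\ \varepsilon/2\},\qquad 2c=\min\{\kappa,\ \kappa\theta/(2c_0)\}.$$
These constants do not depend on $\Lambda$.

Let $p=x_\infty(\Lambda)$, and suppose that $\operatorname{dist}(p,W)\geqslant\varepsilon$. By separation, there is a unit functional $\nu$, nonpositive on $W$, with $\langle p,\nu\rangle\geqslant\varepsilon$. It vanishes at $d$. Append $(\delta,\nu)$ to $\Lambda$. The new solution set still contains $W$. Let $\hat x_n\to\hat p$ be the new orbit. We claim that

$$R(\hat p)\leqslant R(p)-c\quad\text{for all sufficiently small }\delta.\tag{2.8}$$

Indeed, take $\tilde p$ from (2.7), so that $G_1(\tilde p)\leqslant c_0\delta$. For small $\delta$ we have $\|\tilde p-p\|\leqslant\varepsilon/10$, and Lemma 2.5 provides $N$ with
$$D(\tilde p,\hat x_N)\leqslant\kappa/2,\qquad R(\hat x_N)\leqslant R(p)+c.$$
Since $\langle\hat p,\nu\rangle\leqslant0$, there is a first $m\geqslant N$ with $\langle\hat x_{m+1},\nu\rangle<\varepsilon/2$. For $N\leqslant n<m$ we have $G_1(\hat x_{n+1})\geqslant\theta\delta$.

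Put $\Delta=R(\hat x_N)-R(\hat p)$. Summing (2.3) with $z=0$ gives
$$D(\hat x_{m+1},\hat x_m)\leqslant\Delta,\qquad\theta\delta\sum_{n=N}^{m-1}\hat\rho_n\leqslant\Delta.$$
Summing (2.3) with $z=\tilde p$ then gives
$$D(\tilde p,\hat x_m)\leqslant\kappa/2+c_0\Delta/\theta.$$
As $\|\tilde p-\hat x_{m+1}\|\geqslant2\varepsilon/5$, at least one of $D(\hat x_{m+1},\hat x_m)$ and $D(\tilde p,\hat x_m)$ is at least $\kappa$. Thus $\Delta\geqslant2c$, and (2.8) follows.

Repeat this operation as long as the limit has distance at least $\varepsilon$ from $W$. Since $R\geqslant0$, it stops after at most $R(p)/c$ repetitions. Each added weight can be taken as small as we wish. □

The next lemma turns the limit of the orbit about the line $\mathbb Rd$ without changing its Bregman distances from the points of that line.

**Lemma 2.7** *Let $\Lambda$ be finite, $p=x_\infty(\Lambda)$ and $w\in Z(\Lambda)$, with $d,p,w$ linearly independent. There are finite extensions $\Lambda_j$, with added weights tending to $0$, such that $x_\infty(\Lambda_j)$ converges to a point $q$ satisfying*
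$$q\in\mathbb Rd+\mathbb R_+w,\qquad R(q)=R(p),\qquad\langle d,h'q\rangle=\langle d,h'p\rangle.$$

**Proof** Let $\Omega$ consist of all points of $\mathbb Rd+\mathbb R_+p+\mathbb R_+w$ of the form $\lim_jx_\infty(\Lambda_j)$, where the $\Lambda_j$ are finite extensions of $\Lambda$ with $w\in Z(\Lambda_j)$ and with added weights tending to $0$. This set contains $p$. It is bounded and, by a diagonal argument, closed; hence it is compact. By Lemmas 2.4 and 2.5, every $q\in\Omega$ satisfies $R(q)\leqslant R(p)$ and $\langle d,h'q\rangle=\langle d,h'p\rangle$.

Fix $\eta>0$, and let $q$ maximize
$$\Psi(x)=R(x)+\eta\langle w,h'x\rangle$$
over $\Omega$. We claim that $q\in\mathbb Rd+\mathbb R_+w$.

If not, then $d,q,w$ are linearly independent. Write $q=\lim q_j$, where $q_j=x_\infty(\Lambda_j)$ as above, and put
$$W_j=\mathbb Rd+\mathbb R_+(q_j+\eta w)+\mathbb R_+w\subset Z(\Lambda_j).$$
By Lemmas 2.5 and 2.6, $\Lambda_j$ has a finite extension, of added weight less than $1/j$, with three properties:

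- its solution set contains $W_j$;
- its orbit passes within $1/j$ of $q_j$;
- its limit $\hat q_j$ lies within $1/j$ of $W_j$.

The triples $(d,q_j+\eta w,w)$ converge to a linearly independent triple, and $\{\hat q_j\}$ is bounded. So a subsequence of $\{\hat q_j\}$ converges to some
$$\hat q\in\mathbb Rd+\mathbb R_+(q+\eta w)+\mathbb R_+w.$$
Then $\hat q\in\Omega$. Also $\hat q\ne q$, because $q$ does not belong to the last cone.

Apply Lemma 2.4 to the extensions with $z=q_j+\eta w$, starting from a point of the orbit within $1/j$ of $q_j$. In the limit we get $\langle q+\eta w,h'\hat q-h'q\rangle\geqslant0$. By (2.6),
$$\Psi(\hat q)-\Psi(q)=D(q,\hat q)+\langle q+\eta w,h'\hat q-h'q\rangle>0.$$
This contradiction proves the claim.

Finally, $\Psi(q)\geqslant\Psi(p)$ gives $R(q)\geqslant R(p)-O(\eta)$. Any cluster point of these maximizers, as $\eta\to0$, has the required properties. □

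## 3. The main results

An *averaging method* assigns to $\{x_n\}$ the means $\bar x_n=\sum_{j=0}^nt_{nj}x_j$, where $t_{nj}\geqslant0$, $\sum_jt_{nj}=1$, and $\lim_nt_{nj}=0$ for each $j$. Cesàro means are an example. Every averaging method preserves weak convergence and norm convergence.

**Theorem 3.1** *Let $h$ be a kernel on a reflexive Banach space $E$, and suppose that $h^*$ fails property (L). Fix an averaging method and numbers $r_n>0$ with $\sum r_n=\infty$. For each of the following iterations there are data and a starting point $x_0\in E$ such that neither $\{x_n\}$ nor $\{\bar x_n\}$ converges weakly:*

*(1) $h'x_{n+1}+r_nG'(x_{n+1})=h'x_n$, where $G:E\to\mathbb R$ is convex, attains its minimum, and has a $1$-inverse-strongly monotone (hence Lipschitz) gradient;*

*(2) $x_{n+1}=\Pi_K(h')^{-1}(h'x_n-r_ns)$, where $K$ is a translate of a closed convex cone and $s\in E^*$ attains its minimum on $K$;*

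*(3) $x_{n+1}=\Pi_K\Pi_Hx_n$, where $K$ is a translate of a closed convex cone and $H$ is a closed half-space which meets $K$.*

*For an arbitrary kernel on an infinite-dimensional $E$, the same holds with norm convergence in place of weak convergence.*

**Proof** Up to a translation, the examples will be orbits of lists in cases (I), (II) and (III), respectively. In case (I) we have $G'(x)=\sum\delta_j\langle x,\nu_j\rangle_+\nu_j$. With $t_j=\langle x,\nu_j\rangle_+-\langle y,\nu_j\rangle_+$,
$$\langle x-y,G'(x)-G'(y)\rangle\geqslant\sum\delta_jt_j^2\geqslant\Big(\sum\delta_j|t_j|\Big)^2\geqslant\|G'(x)-G'(y)\|^2.$$
So $G'$ is $1$-inverse-strongly monotone. The other requirements on the data hold because $0\in Z(\Lambda)$.

Firstly, we choose the targets. For the assertion on weak convergence, take $p_m^i\rightharpoonup b_i$ from Lemma 2.3(2), and put $\varepsilon=\|b_1-b_2\|/3$. Here $E$ is necessarily infinite-dimensional. Replacing $h$ by the kernel $h(b_1+\cdot)$, we may assume that $b_1=0$.

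For the assertion on norm convergence, let $p_m^1=p_m^2$ be a weakly null sequence of unit vectors, and put $b_1=b_2=0$ and $\varepsilon=1/4$. In this situation

$$\liminf_m\|z-p_m^1\|\geqslant\max\{\|z\|,1-\|z\|\}\geqslant1/2,\quad\forall z\in E.\tag{3.1}$$

In both situations, choose a unit vector $d$ with $b_2\in\mathbb Rd$. After passing to a subsequence, the limits
$$R_*=\lim_mR(p^i_m),\qquad\lambda_*=\lim_m\langle d,h'p_m^i\rangle$$
exist and do not depend on $i$. The function $\Phi(z)=\lim_mD(z,p_m^i)$ has positive infimum on $\mathbb Rd$, by Lemma 2.3(2) or by (3.1) and Lemma 2.1.

Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. It suffices to construct a list and strictly increasing sequences $\{n_k\}$, $\{m_k\}$ such that

$$\|\bar x_{n_k}-p_{m_k}^{i(k)}\|<\varepsilon,\quad\forall k\geqslant1.\tag{3.2}$$

Indeed, in the first situation a weak limit of $\{\bar x_n\}$ would lie within $\varepsilon$ of both $b_1$ and $b_2$. In the second, a norm limit would contradict (3.1).

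Secondly, we fix a region for the limits of the orbits. For $0<\sigma\leqslant1$, consider the open set
$$O=\{x:|R(x)-R_*|<\sigma,\ |\langle d,h'x\rangle-\lambda_*|<\sigma\}.$$
It lies in a ball $\{\|x\|\leqslant M_1\}$ independent of $\sigma$. By (2.6),

$$|D(z,x)-\Phi(z)|\leqslant(1+M_1)\sigma\quad\text{for }x\in O,\ z\in\mathbb Rd,\ \|z\|\leqslant M_1.\tag{3.3}$$

Let $d^*$ be a unit functional with $\langle d,d^*\rangle=1$. We claim that, for small $\sigma$, the set $O$ does not meet $\mathbb Rd$, and

$$\|p-q\|<\varepsilon/2\quad\text{whenever }w\in\ker d^*\text{ and }p,q\in O\cap(\mathbb Rd+\mathbb R_+w).\tag{3.4}$$

The first part follows from (3.3) with $z=x$. For the second, write $p=z_1+\beta_1w$ and $q=z_2+\beta_2w$, with $z_i\in\mathbb Rd$ and $\beta_i\geqslant0$. Applying $d^*$ shows that $\|z_i\|\leqslant M_1$.

The function $\psi=D(\cdot,p)-D(\cdot,q)$ is affine. If it is nonincreasing in the direction $w$, then $D(q,p)=\psi(q)\leqslant\psi(z_2)$. Otherwise $D(p,q)=-\psi(p)\leqslant-\psi(z_1)$. By (3.3), one of these two distances is at most $2(1+M_1)\sigma$. Lemma 2.1 now gives (3.4) for small $\sigma$. Fix such a $\sigma$.

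Next, we construct finite lists $\Lambda_k$, each extending the preceding one, with $x_\infty(\Lambda_k)\in O$. Choose $x_0\in O$, then a unit functional $s$ vanishing at $d$ and $x_0$, and then a unit vector $e$ with $\langle e,s\rangle=1$. Let $\Lambda_0$ be empty and $\omega_0=1/4$. Since $x_0\in Z(\Lambda_0)$, the orbit of $\Lambda_0$ is constant.

Suppose that $\Lambda_{k-1}$ and positive numbers $\omega_0,\dots,\omega_{k-1}$ have been chosen. Put $p=x_\infty(\Lambda_{k-1})$ and $i=i(k)$. Choose a closed subspace $Y$ of finite codimension such that
$$Y\subset Z(\Lambda_{k-1})\cap\ker d^*,\qquad Y\cap\operatorname{span}\{d,p\}=\{0\}.$$
As $p_m^i-b_i\rightharpoonup0$ and $E/Y$ is finite-dimensional, $\operatorname{dist}(p_m^i-b_i,Y)\to0$. By the uniform continuity of $R$ and $h'$ on bounded sets, we can find $m_k$, larger than all preceding indices, and $w\in Y$ with
$$b_i+w\in O,\qquad\|b_i+w-p_{m_k}^i\|<\varepsilon/2.$$
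Since $O$ misses $\mathbb Rd$, we have $w\ne0$ and $p\notin\mathbb Rd$. Thus $d,p,w$ are linearly independent.

The point $q$ given by Lemma 2.7 lies in $O\cap(\mathbb Rd+\mathbb R_+w)$, and so does $b_i+w$. By (3.4), $\|q-p_{m_k}^i\|<\varepsilon$. Lemma 2.7 therefore provides a finite extension $\Lambda_k$, of added weight less than $2^{-k}\min_{l<k}\omega_l$, such that
$$x_\infty(\Lambda_k)\in O,\qquad\|x_\infty(\Lambda_k)-p_{m_k}^i\|<\varepsilon.$$
The means of its orbit converge to $x_\infty(\Lambda_k)$. So they satisfy the $k$-th inequality in (3.2) for some $n_k$ larger than all preceding indices. By Lemma 2.5, there is $\omega_k>0$ such that this inequality persists for every extension of $\Lambda_k$ with added weight at most $\omega_k$. This completes the induction.

Finally, let $\Lambda$ be the union of the lists $\Lambda_k$. Its weight is at most $1/4$, and it extends each $\Lambda_k$ with added weight at most $\omega_k$. Hence its orbit satisfies (3.2) for all $k$. □

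**Theorem 3.2** *Let $h$ be a kernel on a reflexive Banach space $E$. The following statements are equivalent.*

*(a) $h^*$ has property (L).*

*(b) Let $C$ be closed and convex, let $f$ satisfy $(A_1)$–$(A_4)$, let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone, and let $S:C\to C$ be relatively nonexpansive, with $F(S)\cap EP\neq\emptyset$. Let $a_n\in[0,1]$, $\liminf a_n(1-a_n)>0$ and $\inf r_n>0$. Then every sequence generated from $x_0\in C$ by (1.2), with $h'$ in place of $J$ and with $x_{n+1}=u_n$, converges weakly to a point of $F(S)\cap EP$.*

*(c) If $B:E\to2^{E^*}$ is maximal monotone, $B^{-1}0\ne\emptyset$ and $\inf r_n>0$, then every sequence with $h'x_n\in h'x_{n+1}+r_nBx_{n+1}$ converges weakly to a zero of $B$.*

*(d) If $G$ is proper, convex and lower semicontinuous and has a minimizer, and if $r_n>0$ and $\sum r_n=\infty$, then every sequence with $x_{n+1}=\arg\min\{r_nG+D(\cdot,x_n)\}$ converges weakly to a minimizer of $G$.*

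*(e) If $C_1,C_2$ are closed convex sets with a common point, then every sequence with $x_{n+1}=\Pi_{C_1}\Pi_{C_2}x_n$ converges weakly to a point of $C_1\cap C_2$.*

**Proof** Suppose that (a) fails. Theorem 3.1(1), with $r_n=1$, contradicts (c) and (d). It also contradicts (b), on taking $C=E$, $f=0$, $A=G'$, $S=I$ and $a_n=1/2$. Theorem 3.1(3) contradicts (e).

Now suppose that (a) holds. By Lemmas 2.1 and 2.3(1), it is enough to show in each case that $D(z,x_n)$ is nonincreasing for every solution $z$, and that every weak cluster point is a solution. These arguments are standard [3–6, 8], and we include them for completeness.

For (b), put $g(x,y)=f(x,y)+\langle y-x,Ax\rangle$, as in [1]. Since $A$ is monotone and continuous, $g$ satisfies $(A_1)$–$(A_4)$. Let $z\in F(S)\cap EP$. Then $g(x_{n+1},z)\leqslant0$, so (1.2) and (2.2) give
$$D(z,x_{n+1})+D(x_{n+1},y_n)\leqslant D(z,y_n).$$
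By (2.2) and the definition of $y_n$,
$$\begin{aligned}D(z,y_n)+a_nD(y_n,x_n)+(1-a_n)D(y_n,Sx_n)&=a_nD(z,x_n)+(1-a_n)D(z,Sx_n)\\&\leqslant D(z,x_n).\end{aligned}$$
Thus $D(z,x_n)$ is nonincreasing, and $\{x_n\}$, $\{y_n\}$, $\{Sx_n\}$ are bounded. Lemma 2.1 yields $\|x_n-Sx_n\|\to0$ and $\|x_{n+1}-y_n\|\to0$. So every weak cluster point $p$ belongs to $F(S)$.

Moreover, for $y\in C$,
$$g(y,x_{n+1})\leqslant r_n^{-1}\langle y-x_{n+1},h'x_{n+1}-h'y_n\rangle\to0,$$
whence $g(y,p)\leqslant0$. With $y_t=ty+(1-t)p$ we get $0=g(y_t,y_t)\leqslant tg(y_t,y)$. By $(A_3)$, $p\in EP$.

For (c), monotonicity and (2.2) give $D(z,x_{n+1})+D(x_{n+1},x_n)\leqslant D(z,x_n)$ for $z\in B^{-1}0$. Hence the elements $(h'x_n-h'x_{n+1})/r_n$ of $Bx_{n+1}$ tend to $0$ in norm. By maximality, every weak cluster point is a zero of $B$.

For (d), inequality (2.3) shows that $D(z,x_n)$ is nonincreasing for each minimizer $z$, that $G(x_n)$ is nonincreasing, and that $\sum r_n(G(x_{n+1})-\min G)<\infty$. So $G(x_n)\to\min G$, and every weak cluster point is a minimizer.

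For (e), put $y_n=\Pi_{C_2}x_n$. For $z\in C_1\cap C_2$, inequality (2.3) gives $D(z,x_{n+1})+D(y_n,x_n)\leqslant D(z,x_n)$. Hence $\|y_n-x_n\|\to0$, and every weak cluster point lies in both sets. □

Property (L) depends on the kernel, so one might hope to recover weak convergence by changing the kernel. In $L^p$ this is impossible.

**Theorem 3.3** *Let $E$ be reflexive, and suppose that $E^*$ contains an isomorphic copy of $\ell_q(\ell_2)$, where $1<q<\infty$ and $q\ne2$. Then $h^*$ fails (L) for every kernel $h$ on $E$, so the examples of weak divergence in Theorem 3.1 exist for every kernel. This applies to every space isomorphic to $L^p[0,1]$, $1<p<\infty$, $p\ne2$.*

**Proof** Suppose that $h^*$ has (L). For $t\geqslant h^*(0)$, let $N(\cdot,t)$ be the unique type whose value at $0$ is $t$. By Lemma 2.2, $N(\cdot,t)=T_{\tau(t)u}$ for a fixed nontrivial $u$ and a continuous function $\tau$. Since $h^*$ is Lipschitz on bounded sets, $N(\xi,t)$ is continuous in $t$, uniformly for $\xi$ in bounded sets.

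Choose $e_{jn}\in E^*$ such that $\|\sum c_{jn}e_{jn}\|$ is equivalent to $\big(\sum_j(\sum_nc_{jn}^2)^{q/2}\big)^{1/q}$. Fix $\lambda>0$. Taking all limits along $\mathcal U$, define
$$P_m^j=\lim_{n_1}\cdots\lim_{n_m}h^*\Big(\lambda\sum_{i=1}^me_{jn_i}\Big),\qquad Q_m=\lim_{j_1}\lim_{n_1}\cdots\lim_{j_m}\lim_{n_m}h^*\Big(\lambda\sum_{i=1}^me_{j_in_i}\Big),$$
with $P_0^j=Q_0=h^*(0)$.

The sums tend weakly to $0$ along these iterated limits. They lie in a bounded subset of a separable reflexive space, on which the weak topology is metrizable. Hence, for each fixed $\xi$, the iterated limits of $h^*$ and of $h^*(\xi+\cdot)$ are attained together along a weakly null sequence. Separating the first summand, we obtain
$$P_{m+1}^j=\lim_nN(\lambda e_{jn},P_m^j),\qquad Q_{m+1}=\lim_j\lim_nN(\lambda e_{jn},Q_m).$$
By induction and the continuity noted above,

$$Q_m=\lim_jP_m^j\quad\text{for all }m\text{ and }\lambda.\tag{3.5}$$

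Since the sums are weakly null, $P_m^j-h^*(0)$ and $Q_m-h^*(0)$ are limits of values of $D^*(\cdot,0)$. The vectors involved have norms comparable to $\lambda m^{1/2}$ and $\lambda m^{1/q}$, respectively, with constants independent of $j$, $m$ and $\lambda$.

Take $\lambda=m^{-\max\{1/2,1/q\}}$ and let $m\to\infty$. One of the two quantities tends to $0$, while the other is bounded away from $0$ by Lemma 2.1, in both cases uniformly in $j$. This contradicts (3.5).

For the last assertion, let $1/p+1/q=1$. By Khintchine's inequality, the normalized Rademacher systems of infinitely many disjoint intervals span a copy of $\ell_q(\ell_2)$ in $L^q[0,1]$. □

**Corollary 3.4** *Let $E$ be uniformly convex and uniformly smooth, and let $h'=J$. Each of the statements (b)–(e) of Theorem 3.2 holds if and only if the norm of $E^*$ has property (L). In particular, for $1<p<\infty$ and $p\neq2$, they hold in $\ell_p$, and they fail in $L^p[0,1]$ and in $\ell_2\oplus_p\ell_2$.*

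**Proof** Here $h^*=\frac12\|\cdot\|^2$, so the equivalence is Theorem 3.2. Let $1/p+1/q=1$. For a weakly null sequence in $\ell_q$ we have $\|\xi+u_n\|^q-\|u_n\|^q\to\|\xi\|^q$, which gives (L). The space $L^p[0,1]$ is covered by Theorem 3.3.

In $\ell_2\oplus_q\ell_2$, take $\xi=(e_1,0)$, $u_n=(e_n,0)$ and $v_n=(0,e_n)$, where $\{e_n\}$ is the unit vector basis. For $n>1$ we have $\|\xi+u_n\|=2^{1/2}$ and $\|\xi+v_n\|=2^{1/q}$. So (L) fails. □

**Remark 1** If $h'$ is weakly sequentially continuous, the conclusion of Lemma 2.3(1) is classical: for weak cluster points $b_1,b_2$, the sequence $\langle b_1-b_2,h'x_n\rangle$ converges, so $\langle b_1-b_2,h'b_1-h'b_2\rangle=0$. By Lemma 2.3(2), that hypothesis implies (L). The converse is false, since in $\ell_p$, $p\ne2$, we have $J(e_1+e_n)\rightharpoonup2^{2/p-1}e_1\ne Je_1$. Thus Theorem 3.2 strictly weakens the hypothesis on the space in the weak convergence theorems of [3, 6], and no further weakening is possible among uniformly convex and uniformly smooth spaces.

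**Remark 2** In $L^p[0,1]$, $p\neq2$, the data of Theorem 3.1(1), with $h'=J$ and $r_n=1$, satisfy all the assumptions of Rao–Huang [1, Theorem 3.1]. For these data the iteration converges strongly with the shrinking projection, and does not even converge weakly without it. Our positive result, Theorem 3.2(b), requires $S$ to be relatively nonexpansive. It makes no assertion about the closed hemi-relatively nonexpansive mappings of [1] which lack this property.
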